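Claude

*Autonomous unpublished manuscript*

Methodology article

# Dominated Coupling From The Past for open biochemical networks with bimolecular reactions, and a worst-case threshold for stationary sampling

## Abstract

**Background:** Hemberg and Barahona used Dominated Coupling From The Past (DCFTP) to sample the stationary distribution of the chemical Master Equation. Their theorem is confined to reversible birth-death reactions with (anti-)monotone propensities. It gives no bound on the running time and leaves reactions of the type $A+B\to C$ open.

**Results:** We remove the restrictions on stoichiometry, monotonicity and reversibility. We require polynomially bounded propensities, linear degradation of unbounded species, a release reaction for each bounded species, and a stable linear bound on the reactions that create new material. The algorithm is exact, and its coalescence time has an exponential tail.

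When all species are unbounded and degraded, we bound this time in terms of a weighted population size $N$ and a gain $\rho$, measured over the typical range of the dominating process. For fixed decay rates, the bound is $O(\log N/(1-\rho))$ if $\rho<1$ and $O(N)$ if $\rho=1$.

For birth-death networks with bounded birth propensities, the value 1 is a sharp worst-case threshold. The expected work is polynomial for $\rho\le 1+O(\log N/N)$. Even approximate sampling is PSPACE-hard if $\rho$ may reach $1+N^{-\kappa}$, for any fixed $0<\kappa<1$.

**Conclusion:** DCFTP extends to open networks of arbitrary stoichiometry with stably bounded synthesis, with explicit guarantees on its cost when the gain is at most one.

## Background

Gillespie's Stochastic Simulation Algorithm (SSA) [1] generates exact trajectories of a reaction network, but a trajectory of finite length generally retains a bias from its initial state. Coupling From The Past [2] removes this bias, and its dominated form [3] applies to unbounded state spaces.

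Hemberg and Barahona brought these methods to biochemical networks [4,5]. Their main result, Theorem 6 of [5], asserts exactness and almost surely finite coalescence when:

- every reaction adds or removes one molecule and is reversible;
- deaths are linear;
- births are (anti-)monotone and bounded by a stable linear network.

They identify two obstacles to bimolecular reactions: the componentwise order is not preserved, and no dominating process with known stationary distribution is at hand.

Mueller and Corcoran [6] later treated closed networks on finite state spaces. Their algorithm follows every initial state, and they prove that two states suffice for the reversible Michaelis-Menten model. Several general methods are also available. Kendall [7] showed that every geometrically ergodic chain has a DCFTP algorithm in principle, although it need not be implementable. Flegal and Herbei [8] sample exactly from given drift and minorization constants. Göbel *et al.* [9] turn a known mixing-time bound for a finite chain into a perfect sampler, with an overhead that includes the logarithm of the number of states. Linear conditions related to ours are known to imply ergodicity of reaction networks [10,11], but those results do not supply a sampler.

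Here we overcome both obstacles raised in [5] (Theorem 5). We then bound the cost as a function of the size of the network (Theorem 9) and locate the point at which polynomial cost ceases to be possible in general (Theorem 10). The algorithm needs no minorization constant or mixing-time bound as input.

The proofs draw on the following earlier ideas.

- Enclosing all trajectories in a box is the method of bounding chains [12] and envelopes [13].
- Cluster processes were simulated exactly in [14,15]. Our construction uses a distinguished ancestral line [16] followed by thinning, a device also applied to Hawkes processes in [17].
- The condition $\rho<1$ is a contraction condition of Dobrushin type, close to that of Brémaud and Massoulié [18]. Mutual annihilation is related to matching with reneging, for which perfect sampling is studied in [19].
- Theorem 10 is modelled on the computational transition of the hard-core gas [20-22]. Its proof uses Branicky's two-phase clock [23] and Kurtz's fluid approximation [24]. The connection between noisy stationary behaviour and space-bounded computation appears in [25].

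## Preliminaries and definitions

### Reaction networks

Vectors are compared componentwise. We write $e_j$ for a unit vector and $z^+,z^-$ for the positive and negative parts of $z$.

**Definition 1 (Reaction network)** *A network has species $S_1,\dots,S_m$, finitely many reactions, and state space $\mathcal X=\{x\in\mathbb N^m:x_j\le b_j\ \forall j\}$, where $b_j\in\{1,2,\dots,\infty\}$. Reaction $r$ changes $x$ to $x+\nu_r$ at rate $\Phi_r(x)$. The propensity $\Phi_r$ is bounded by a polynomial and vanishes if $x+\nu_r\notin\mathcal X$. The species $S_j$ is* free *if $b_j=\infty$ and* bounded *otherwise.*

The resulting Markov chain is the *SSA process*. Bounded species represent occupied promoters or enzymes, the unoccupied form having been eliminated by conservation.

### Boxes and work

A *box* is a set $[L,U]=\{x\in\mathcal X:L\le x\le U\}$, and $\operatorname{hull}(E)$ is the smallest box containing the finite set $E$. We shall propagate a box from the past and stop when it has shrunk to a point at time 0.

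As is usual for the SSA, we assume exact real arithmetic and exact uniform random numbers. The *work* of a run is the number of particles generated for the dominating process plus the number of box updates. Each update is a finite computation on the species involved in one event.

## Proof of the algorithm for networks of arbitrary stoichiometry

### Assumptions on the reaction network

Binding rearranges material without creating it. We therefore dominate the building blocks of the species, which we call *moieties*. Let $W\in\mathbb N^{p\times m}$, where $W_{aj}$ is the number of units of moiety $a$ in $S_j$. Column $j$ must be non-zero exactly when $S_j$ is free. Put $\eta_r=(W\nu_r)^+$, and call $r$ a *synthesis* if $\eta_r\ne0$.

We assume the following.

**(a)** Each free species has a degradation reaction $S_j\to\varnothing$ with propensity $d_jx_j$, where $d_j>0$. Each bounded species $S_j$ has a *release* reaction, which lowers $x_j$ by one, changes no other bounded species, and has positive propensity whenever $x_j\ge1$.

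**(b)** Each synthesis satisfies $\Phi_r(x)\le\alpha_r+\beta_r\cdot Wx$, with $\alpha_r\ge0$ and $\beta_r\in[0,\infty)^p$.

**(c)** There are rates $\delta_a>0$, with $\sum_a\delta_aW_{aj}\le d_j$ for each free species, such that the matrix $A=\sum_r\eta_r\beta_r^{\mathsf T}-\operatorname{diag}(\delta)$ is stable. Since its off-diagonal entries are non-negative, this means that

$$v^{\mathsf T}A\le-\gamma v^{\mathsf T}\quad\text{for some }v\ge(1,\dots,1),\ \gamma>0.\tag{1}$$

Sums involving $\alpha_r$ or $\beta_r$ run over the syntheses. Assumptions (b) and (c) place no restriction on the other reactions. The networks of [5], with their stable linear bound, satisfy (a)–(c) with $W=I$ and $\delta=d$.

We set

$$\bar\alpha=\sum_r\alpha_r,\qquad \mu=-A^{-1}\sum_r\alpha_r\eta_r,\qquad \ell(y)=v\cdot y,$$

and let $K$ be the largest of the numbers $1$, $v_a$, $\ell(\eta_r)$ and $\delta_a/\gamma$.

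### Dominating process

Consider particles of $p$ types. A particle of type $a$ dies at rate $\delta_a$. For each synthesis $r$, a batch of particles with composition $\eta_r$ arrives from outside at rate $\alpha_r$, and every living particle of type $a$ emits such a batch at rate $\beta_{ra}$. A *family* consists of an outside batch and all its descendants.

Let families arrive over the whole time axis, and let $D_t\in\mathbb N^p$ count the living particles. Each upward jump is labelled by its reaction.

If $Y$ is the same process without outside arrivals, (1) gives

$$\mathbb E_y\,\ell(Y_t)\le e^{-\gamma t}\ell(y).\tag{2}$$

Hence families are finite, and $D$ is a stationary Markov process with mean $\mu$. Its generator maps $\ell^k$ to at most $-k\gamma\ell^k+O(1+\ell^{k-1})$, so all moments of $D_0$ are finite.

In general $D$ is not reversible, and we have no formula for its distribution. Neither is needed.

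**Lemma 2 (Backward simulation)** *The labelled path of $D$ on $[-T,0]$ can be generated exactly, and extended further into the past without changing the part already generated. The number of particles generated is $P_*+P_T$, where $P_*$ does not depend on $T$ and*

$$\mathbb EP_*\le3K^4\bar\alpha/\gamma,\qquad \mathbb EP_T=T\,\delta\cdot\mu,\qquad\operatorname{Var}P_T\le4K^5\bar\alpha T.$$

**Proof** The families extinct by time 0 and those alive at time 0 form independent Poisson processes. We generate them separately.

*Extinct families.* Index each family by its extinction time instead of its arrival time. By translation invariance of Lebesgue measure, the families founded by reaction $r$ still form a Poisson process of rate $\alpha_r$, with independent shapes of the original law. We therefore draw these extinction times in $[-T,0]$, simulate one family forwards for each, and translate it to end at that time. Families extinct before $-T$ do not affect $[-T,0]$.

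*Living families.* For each type $a$, draw a Poisson($\mu_a$) number of distinguished particles at time 0. Trace the ancestry of each one independently, as follows.

A particle of type $a$ was born an exponential time of rate $\delta_a$ before the current time. Its batch has label $r$ and came from outside, or from a parent of type $a'$, with respective probabilities

$$\frac{\eta_{ra}\alpha_r}{\delta_a\mu_a},\qquad\frac{\eta_{ra}\beta_{ra'}\mu_{a'}}{\delta_a\mu_a}.\tag{3}$$

These sum to one by the definition of $\mu$. If there is a parent, repeat the step for the parent, taking this birth time as the current time.

Now complete the family. Each particle on the line survives the birth of its successor (time 0 for the distinguished particle) by an independent lifetime of the usual law. It also emits additional batches at the usual rates throughout its life. All particles off the line, including the other members of its batches, follow the usual rules. Finally, keep the family with probability $1/n_0$, where $n_0$ is its number of particles alive at time 0.

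To verify the construction, consider a line with types $a_0,\dots,a_k$, labels $r_0,\dots,r_k$ and birth times $t_0<\dots<t_k<t_{k+1}=0$. In $D$, the intensity of such lines ending in a particle alive at time 0 is

$$\alpha_{r_0}\eta_{r_0a_0}\prod_{i=1}^k\beta_{r_ia_{i-1}}\eta_{r_ia_i}\prod_{i=0}^ke^{-\delta_{a_i}(t_{i+1}-t_i)}\;dt_0\cdots dt_k.\tag{4}$$

The backward procedure gives the same intensity, because the factors $\mu_a$ and $\delta_a$ cancel. The total mass of (4) over lines ending in type $a$ is $\mu_a$, so the procedure terminates almost surely.

Given the line, the remainder of the family has the law described above. This follows from the Mecke formula for the Poisson emissions and the lack of memory of the lifetimes. The proposed families therefore form a Poisson process whose intensity is $n_0$ times the required one, and the thinning removes this factor.

*Counts.* Let $n$ be the number of particles in an ordinary family and $I$ the sum of their lifetimes. By (1), $\sum_r\beta_{ra}\ell(\eta_r)\le\delta_av_a$. The generator of $Y$ thus maps $\ell^2$ to at most $-2\gamma\ell^2+2K^2\gamma\ell$. With (2) and $\ell(Y_0)\le K$, this gives

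$$J:=\mathbb E\int_0^\infty\ell(Y_t)^2\,dt\le\frac{3K^3}{2\gamma}.$$

In state $y$, the death rate is at most $K\gamma\ell(y)$. The expected number of future deaths is at most $K\ell(y)$, and the expected future total lifetime is at most $\ell(y)/\gamma$. Conditioning on the earlier of the two times in each product, we obtain

$$\mathbb E[nI]\le2KJ\le3K^4/\gamma,\qquad\mathbb En^2\le K^2+2K^2\gamma J\le4K^5.$$

The proposed living families contain $\sum_r\alpha_r\mathbb E_r[nI]$ particles on average, which bounds $\mathbb EP_*$. The count $P_T$ for the extinct families is compound Poisson, with mean $T\sum_r\alpha_r\mathbb E_rn=T\delta\cdot\mu$ and variance $T\sum_r\alpha_r\mathbb E_rn^2$. □

### Coupled updates

Part of the degradation will be driven by the deaths in $D$. Accordingly, replace the propensity of each degradation reaction by the remainder $(d_j-\sum_a\delta_aW_{aj})x_j$.

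Define the cap $\hat x(y)$ by

$$\hat x_j(y)=\min_{a:W_{aj}>0}\lfloor y_a/W_{aj}\rfloor$$

for free species, and by $\hat x_j(y)=b_j$ for bounded ones. Thus $Wx\le y$ implies $x\le\hat x(y)$. Put $\bar\Phi_r(y)=\alpha_r+\beta_r\cdot y$ for a synthesis, and $\bar\Phi_r(y)=\max_{x\le\hat x(y)}\Phi_r(x)$ for any other reaction.

Given the labelled path of $D$, we create two kinds of events, with conditionally independent marks.

*Reaction events.* For a synthesis $r$, these are the jumps of $D$ labelled $r$. For any other reaction, they form a Poisson process of intensity $\bar\Phi_r(D_t)$. The mark $u$ is uniform on $[0,\bar\Phi_r(D_{t-}))$, and the event acts on $\mathcal X$ by

$$\phi(x)=x+\nu_r\mathbf 1\{u<\Phi_r(x)\}.\tag{5}$$

*Death events.* At a death of type $a$, the mark $u$ is uniform on $[0,D_{a,t-})$. With $\sigma_{aj}(x)=\sum_{l\le j}W_{al}x_l$, the event acts by

$$\phi(x)=x-\sum_je_j\mathbf 1\{\sigma_{a,j-1}(x)\le u<\sigma_{aj}(x)\}.\tag{6}$$

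Forwards in time, reaction events have intensity $du\,dt$ and death events have intensity $\delta_a\,du\,dt$ on their respective ranges of marks. The root mean square of the total event rate,

$$\Lambda=\Big(\mathbb E\big[\delta\cdot D_0+\textstyle\sum_r\bar\Phi_r(D_0)\big]^2\Big)^{1/2},$$

is finite because the propensities are polynomially bounded.

The box $B^{-T}_t$ starts from $[0,\hat x(D_{-T})]$ at time $-T$. At an event with map $\phi$ it becomes

$$B^{-T}_t=\operatorname{hull}\big(\phi(B^{-T}_{t-})\big)\cap[0,\hat x(D_t)].\tag{7}$$

The *coalescence time* is $T_c=\inf\{T:B_0^{-T}\text{ is a point}\}$.

### Proof

**Lemma 3 (Domination, sandwiching and funneling)** *Let $X$ follow (5)–(6) from a state with $WX_{-T}\le D_{-T}$, chosen without reference to later events. Then $WX_t\le D_t$ and $X_t\in B_t^{-T}$ for all $t\ge-T$, and $X$ is an SSA process of the original network. Moreover, $B_t^{-T'}\subseteq B_t^{-T}$ for $T'\ge T$, and a box that is a point remains a point.*

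**Proof** A synthesis raises $D$ by $\eta_r$ and raises $WX$ by at most $\eta_r$. Other reactions do not raise $WX$. A death of type $a$ could violate domination only if $(WX)_a=D_a$ just before it. In that case $u<\sigma_{am}(X)$, so (6) removes a molecule containing moiety $a$. Hence $WX_t\le D_t$ throughout, and (7) gives $X_t\in B_t^{-T}$ by induction.

Domination implies $\Phi_r(X)\le\bar\Phi_r(D)$, so (5) fires at rate $\Phi_r(X)$. It also implies that (6) removes $S_j$ at total rate $\sum_a\delta_aW_{aj}X_j$, which restores the full degradation rate. Thus $X$ has the original transition rates.

The box is never empty, since it contains the path started from 0. By (7), a point is therefore mapped to a point. Finally, $B_{-T}^{-T'}\subseteq[0,\hat x(D_{-T})]$, and (7) preserves inclusion. □

**Lemma 4 (Exponential tail)** *Suppose that $B_0^{-T_0}$ is a point with probability at least $q>0$, and let $N\ge\max\{1,\ell(\mu)\}$. Then*

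$$\mathbb P(T_c>t)\le3e^{-t/\tau},\qquad\tau=\frac2q\Big(T_0+\frac1\gamma\log\frac{10N}q\Big).\tag{8}$$

**Proof** Put $g=\gamma^{-1}\log(10N/q)$ and divide the past into blocks of length $g+T_0$. A block *succeeds* if the box started $g$ time units into it is a point at its end. By Lemma 3, one success among the last $k$ blocks implies $T_c\le k(g+T_0)$.

Suppose that $D=y$ at the start of a block. Couple $D$ with a stationary copy by giving both the same new families. The two agree from time $g$ onwards unless the initial particles of one of them have living descendants, themselves included, at that time. By (2),

$$\mathbb P(\text{failure}\mid y)\le1-q+e^{-\gamma g}(\ell(y)+N),\qquad\mathbb E[\ell(D_{\rm end})\mid y]\le e^{-\gamma g}\ell(y)+N.$$

For $\psi(y)=1+q\ell(y)/(4N)$, it follows that

$$\mathbb E[\psi(D_{\rm end})\mathbf 1_{\rm failure}\mid y]\le1-q+\frac q{10}+\frac q4+\frac{q\ell(y)}{8N}\le\Big(1-\frac q2\Big)\psi(y).$$

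Since $\psi\ge1$ and $\mathbb E\psi(D_0)\le5/4$, the Markov property bounds the probability of $k$ consecutive failures by $\frac54(1-q/2)^k$. Taking $k=\lfloor t/(g+T_0)\rfloor$ gives (8). □

**Theorem 5 (DCFTP for arbitrary stoichiometry)** *Under (a)–(c), the SSA process is non-explosive and has a unique stationary distribution $\pi$. Algorithm 6 returns an exact sample from $\pi$. The hypothesis of Lemma 4 holds for some $T_0$ and $q$. For any such pair, the coalescence time satisfies (8) and the expected work is*

$$O\big(K^4(1+\Lambda\tau)\big),\tag{9}$$

*with an absolute implied constant.*

**Proof** *Coalescence.* The number of families alive at time $-1$ is Poisson with finite mean, so $D_{-1}=0$ with positive probability. Given this, consider the following sequence of events in $[-1,0]$, with no others:

1. For each bounded species $S_j$, there are $b_j$ release events. Each has a mark below the minimum of the release propensity over $\{x\le\hat x(D):x_j\ge1\}$.
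2. All particles created by these events then die.

The sequence is finite, and it has positive probability because each release has $\bar\Phi_r\ge\Phi_r(e_j)>0$. The releases bring the upper bound of every bounded species to zero. At the end $D_0=0$, so the cap of every free species is zero too. Thus $B_0^{-1}=\{0\}$, and Lemma 4 applies.

*Exactness.* Starting the dominating process from $Wx$ shows, by Lemma 3, that the SSA process does not explode from any state $x$. By (a), 0 can be reached from every state. The states reachable from 0 therefore form the only closed class, and all other states are transient.

Start $X$ from 0 at time $-T$. Its value at time 0 has the law of the SSA at time $T$, and it equals the output whenever $T>T_c$. This law therefore converges in total variation to the law of the output. An irreducible non-explosive chain with a limiting probability distribution is positive recurrent, and the limit is its unique stationary distribution.

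*Work.* The living families cost at most $3K^4\Lambda\tau$ on average, because $\bar\alpha\le\Lambda$ and $\tau\ge1/\gamma$.

The number of events in $[-T,0]$ is its compensator plus a martingale, so its $L^2$ norm is at most $\Lambda T+\sqrt{\Lambda T}$. By Lemma 2, the remaining work in the round with horizon $T$ has $L^2$ norm at most $2\Lambda T+3K^{5/2}\sqrt{\Lambda T}$. By (8), this round is executed with probability at most $3e^{-T/(2\tau)}$.

Apply the Cauchy-Schwarz inequality to each round and sum over $T=2^k/\gamma$. Since $\sum_TT^se^{-T/(4\tau)}=O(\tau^s)$ for $s=\frac12$ and $s=1$, we obtain (9). □

### Algorithm

**Algorithm 6** *Given a network and data $W,\alpha,\beta,\delta,\gamma$ satisfying (a)–(c):*

1. Generate the families alive at time 0, as in Lemma 2. Set $T\leftarrow1/\gamma$.
2. On the part of $[-T,0]$ not yet treated, generate the families that become extinct there, and then the events and their marks. Keep everything generated earlier.
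3. Start from $[0,\hat x(D_{-T})]$ and apply (7) to the events of $[-T,0]$ in order.
4. If the final box is a point, return it. Otherwise set $T\leftarrow2T$ and go to step 2.

## Cost of stationary sampling

### Gain of a network

In this section all species are free. The quantities introduced here serve only for the analysis, and the algorithm does not use them.

Choose weights $w_j\ge1$ and a *range* $\Omega$, which is either $\mathbb N^m$ or a box with lower corner 0. Define the sensitivities

$$s_{rj}=\sup\{|\Phi_r(x+e_j)-\Phi_r(x)|:x,x+e_j\in\Omega\}.$$

Give each reaction a *charge* $c_r$ according to its type.

- **Type I.** If $\nu_r^-=e_j$ and $\Phi_r$ is a non-decreasing function of $x_j$ alone, then $c_r=(w\cdot\nu_r)^+$.
- **Type II.** If $\nu_r^-=e_j+e_l$, possibly with $j=l$, and $\Phi_r$ is a non-decreasing function of $(x_j,x_l)$ alone, then $c_r=w\cdot\nu_r^++|w_j-w_l|$.
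- **Type III.** Otherwise, $c_r=w\cdot(\nu_r^++\nu_r^-)$.

A moiety is *shared* if it occurs in at least two species. Put $\hat d_j=d_j-\sum_{a\text{ shared}}\delta_aW_{aj}$, and assume that $\hat d=\min_j\hat d_j>0$.

**Definition 7 (Gain and size)** *With the convention $0\cdot\infty=0$,*

$$\rho=\max_j\frac1{\hat d_jw_j}\Bigg(\sum_rc_rs_{rj}+2\sum_{a\text{ shared}}\delta_aW_{aj}\sum_{l\ge j:\,W_{al}>0}w_l\Bigg),$$

$$N=\max\Big\{2,\ \ell(\mu),\ \sum_jw_j\min_{a:W_{aj}>0}\frac{\mu_a}{W_{aj}}\Big\}.$$

Note that $\mathbb E[w\cdot\hat x(D_t)]\le N$. When $W=I$, no moiety is shared. Mass-action annihilation $A+B\to\varnothing$ between species of equal weight has charge zero, so it does not contribute to the gain, however fast it is.

### Proof of the upper bounds

For the current box $B=[L,U]$, write

$$\Delta=U-L,\qquad Z=w\cdot\Delta,\qquad R=\sum_j\hat d_jw_j\Delta_j\ge\hat dZ.$$

**Lemma 8 (Width of the box)** *While $B\subseteq\Omega$, there are, for each $j$, events of total rate $\hat d_j\Delta_j$ that lower $Z$ by at least $w_j$. These sets of events are disjoint. The increases of $Z$ caused by all other events, weighted by their rates, sum to at most $\rho R$.*

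**Proof** The intersection in (7) can only reduce widths, so we ignore it.

The remaining degradation reaction of $S_j$, and the deaths of unshared moieties of $S_j$, remove one molecule exactly when $x_j$ exceeds a threshold set by the mark. If this happens for $U_j$ but not for $L_j$, then $\Delta_j$ falls by one. All such marks are available because $U\le\hat x(D)$, and their total rate is $\hat d_j\Delta_j$. The other marks of these events leave the widths unchanged.

An event of reaction $r$ moves the box rigidly, or not at all, unless

$$\min_B\Phi_r\le u<\max_B\Phi_r.$$

These marks have total rate at most $\sum_js_{rj}\Delta_j$. We claim that each raises $Z$ by at most $c_r$. Every $\Delta_i$ grows by at most $|\nu_{ri}|$, which settles Type III and accounts for the products in the other types. It remains to examine the reactants.

*Type I.* States with $x_j=U_j$ react and states with $x_j=L_j$ do not. Hence $\Delta_j$ falls by one.

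*Type II with $j=l$.* The same holds, so the new upper bound is at most $U_j-1$ and the new lower bound is at least $L_j-1$. The width does not grow.

*Type II with $j\ne l$.* The bound $U_j$ falls by one exactly when every state with $x_j=U_j$ reacts. The bound $L_l$ falls by one exactly when some state with $x_l=L_l$ reacts. Both conditions read $u<\Phi_r(U_j,L_l)$. Likewise, $U_l$ and $L_j$ fall together. So $\Delta_j+\Delta_l$ is conserved, and at most one unit of width passes between the two species. This changes $Z$ by at most $|w_j-w_l|$.

Finally, consider a death of a shared moiety $a$. It affects only coordinates $l$ with $W_{al}>0$, and raises $\Delta_l$ by at most one. The indicator for coordinate $l$ in (6) is constant on $B$ unless

$$u\in[\sigma_{a,l-1}(L),\sigma_{a,l-1}(U))\cup[\sigma_{al}(L),\sigma_{al}(U)).$$

Such marks have rate at most $2\delta_a\sum_{j\le l}W_{aj}\Delta_j$. Collecting the coefficient of each $\Delta_j$ gives the bound $\rho R$. □

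**Theorem 9 (Coalescence time)** *Assume (a)–(c), with all species free, $\hat d>0$ and $\rho<\infty$. Let $T_0$ be either*

$$\frac{\log(4N)}{(1-\rho)\hat d}\quad(\text{if }\rho<1)\qquad\text{or}\qquad\frac{200N}{\hat d}\,e^{16N(\rho-1)^+}\quad(\text{for any }\rho).\tag{10}$$

*Suppose that $\hat x(D_t)\in\Omega$ throughout $[-T_0,0]$ with probability at least $3/4$, which is automatic if $\Omega=\mathbb N^m$. Then the tail bound in (8) and the work bound (9) hold with*

$$\tau=4\big(T_0+\gamma^{-1}\log(20N)\big).$$

**Proof** Start the box at time $-T_0$, and stop it if $\hat x(D)$ leaves $\Omega$. Initially $\mathbb EZ\le N$. Let $E$ be the event that the box is never stopped and is not a point at time 0. On $E$ we have $Z\ge1$ throughout. It suffices to show that $\mathbb P(E)\le1/4$, since Lemma 4 then applies with $q=1/2$.

For the first choice in (10), Lemma 8 shows that $Z$ has drift at most $-(1-\rho)\hat dZ$. Hence $\mathbb P(E)\le Ne^{-(1-\rho)\hat dT_0}=1/4$.

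For the second choice, put $\theta=2(\rho-1)^+$ and

$$h(z)=\int_0^ze^{-\theta s}\log(1+N/s)\,ds.$$

The derivative $h'$ is positive, decreasing and convex, being a product of two such functions, and

$$|h''(z)|=\theta h'(z)+\frac{Ne^{-\theta z}}{z(z+N)}.$$

By Jensen's inequality, the initial mean of $h(Z)$ is at most $h(N)\le2N\log2$.

Let $Z\ge1$. By concavity of $h$, upward jumps contribute at most $\rho Rh'(Z)$ to the drift of $h(Z)$. By convexity of $h'$ and $w_j\ge1$, a downward jump of size at least $w_j$ lowers $h(Z)$ by at least $w_j\big(h'(Z)+\frac12|h''(Z)|\big)$. The drift of $h(Z)$ is therefore at most

$$R\Big[(\rho-1)h'(Z)-\tfrac12|h''(Z)|\Big]\le-\frac{\hat dNe^{-\theta Z}}{2(Z+N)}.$$

This is always negative, and it is at most $-\hat de^{-8\theta N}/18$ when $Z\le8N$. By Dynkin's formula, the expected time spent in $1\le Z\le8N$ before stopping is at most

$$36(\log2)Ne^{8\theta N}/\hat d\le T_0/8.$$

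Since $Z\le w\cdot\hat x(D)$, Markov's inequality bounds the expected time spent in $Z>8N$ by $T_0/8$. On $E$ these two times add up to $T_0$, so $\mathbb P(E)\le1/4$. □

### Sharpness of the threshold

The exponential factor in (10) reflects an obstacle for every algorithm, and this obstacle already occurs within the class of [5].

Call a network *simple* if it satisfies the following conditions:

- Each reaction is the birth of one molecule or a linear degradation.
- Each species has at least one birth reaction, and has $d_j\in\{1,10^{-3}\}$.
- Each birth propensity is positive, bounded, and monotone or anti-monotone in each variable.

The *description* of a simple network gives the propensities as formulas in $+,-,\times,\min,\max$ with rational constants. It also gives their directions of monotonicity, bounds $\alpha_r$, and weights $w$. We compute $\rho$ and $N$ with $W=I$, $\delta=d$, $\beta=0$, $v=(1,\dots,1)$ and $\Omega=\mathbb N^m$.

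**Theorem 10 (Threshold)** *Fix $C\ge0$ and $0<\kappa<1$.*

*(i) On simple networks with $\rho\le1+C(\log N)/N$, Algorithm 6 has expected work $O(N^{2+16C})$.*

*(ii) Suppose that a randomized Turing machine samples within total variation distance $1/10$ of $\pi$ for every simple network with $\rho\le1+N^{-\kappa}$, in expected time polynomial in $N$ and the length of the description. Then PSPACE = BPP.*

**Proof** For (i), take $\gamma=\min_jd_j$, so that $K\le1000$. The components of $D_0$ are independent Poisson variables, and so $\Lambda=O(N)$. Theorem 9 gives $\tau=O(N^{1+16C})$, and (9) gives the claim. Each update needs at most two evaluations of a propensity at corners of the box.

For (ii), we construct a network whose stationary distribution reveals the outcome of a polynomial-space computation.

*Step 1: A Boolean iteration.* Fix a polynomial-space machine for a PSPACE-complete language. Given an input, encode the configurations cell by cell in binary. In polynomial time we obtain a word $\omega^0\in\{0,1\}^n$ and a map $G:\{0,1\}^n\to\{0,1\}^n$, each coordinate of which depends on a bounded number of bits. We may arrange that $G^k(\omega^0)$ is a fixed point $\omega^*$ for all $k\ge2^n$, and that $\omega_1^*=1$ exactly when the input is accepted.

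By padding, we may take $n$ large. Constants below depend only on the machine.

Extend $G$ to a map $\hat G$ on $\mathbb R^n$ by applying $t\mapsto\min\{1,(2t-\frac12)^+\}$ to each coordinate and then interpolating multilinearly. Thus $\hat G(y)=G(\omega)$ whenever $\|y-\omega\|_\infty\le1/4$.

*Step 2: A differential equation.* Let $z=(\xi,y,y')\in\mathbb R^{n'}$, where $n'=2n+2$. It consists of a clock $\xi\in\mathbb R^2$ and two registers. Define $\dot z=F(z)$ by

$$\begin{aligned}\dot\xi&=(-\xi_2,\xi_1)+(1-|\xi|^2)\xi,\\ \dot y'&=100(\xi_2-\tfrac12)^+(\hat G(y)-y'),\\ \dot y&=100(-\xi_2-\tfrac12)^+(y'-y).\end{aligned}\tag{11}$$

Let $Q(\omega)$ be the set of points within $1/10$ of $(1,0,\omega,\omega)$ in the maximum norm, and start (11) in $Q(\omega)$.

The angle of $\xi$ starts in $[-0.12,0.12]$ and grows at unit speed. Its radius stays in $[0.9,1.11]$ and is within $0.11e^{-t}$ of 1 at time $t$. A *turn* ends when the angle reaches $2\pi$, and lasts between 6 and 7 time units. The sine of the angle exceeds $2/3$ for at least one time unit, and is below $-2/3$ for at least one time unit. Hence each of the functions $(\pm\xi_2-\frac12)^+$ has integral at least $1/10$ over the turn.

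Until the angle reaches $\pi$, the register $y$ is constant, and $y'-G(\omega)$ is multiplied by a factor of at most $e^{-10}$. Afterwards $y'$ is constant, and $y-y'$ is multiplied by a factor of at most $e^{-10}$. Consequently:

- the turn ends within $1/100$ of $(1,0,G(\omega),G(\omega))$;
- the solution stays in $[-1.2,1.2]^{n'}$;
- if $\omega=\omega^*$, then $|y_1-\omega_1^*|\le1/10$ throughout.

Each $F_i$ depends on a set $J_i$ of boundedly many coordinates. On $[-2,2]^{n'}$, a constant $C_0$ bounds $|F_i|$ and its Lipschitz constant in each coordinate.

*Step 3: The network.* Put $V=n^{\lceil5/(1-\kappa)\rceil}$ and $\varepsilon=n^2/V$. For $1\le i\le n'$, introduce a species with degradation rate 1, whose count represents $z_i$ through

$$x_i=3+V(z_i+3).$$

Let $\bar z$ be $z$ with every coordinate truncated to $[-2,2]$, and define

$$\begin{aligned}f_i^\uparrow&=V(\bar z_i+\tfrac52)+\varepsilon V\Big(F_i(\bar z)+C_0\sum_{j\in J_i}\bar z_j\Big),\\ f_i^\downarrow&=\tfrac12V-\varepsilon VC_0\sum_{j\in J_i}\bar z_j.\end{aligned}$$

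For large $n$, both lie in $[V/4,5V]$. The first is non-decreasing in every count, and the second is non-increasing.

Add a *reset* species $S_0$, with constant birth rate $\varepsilon4^{-n}$ and degradation rate $10^{-3}$. Put $\chi=\min\{x_0,1\}$ and $z^0=(1,0,\omega^0,\omega^0)$. Give each species $i\ge1$ three birth reactions, with propensities

$$1+(1-\chi)f_i^\uparrow,\qquad1+(1-\chi)f_i^\downarrow,\qquad1+\chi V(z_i^0+3).$$

Each is bounded by $\alpha_r=6V$. The network is simple, and its description can be written in polynomial time.

Take $w_i=1$ for $i\ge1$ and $w_0=18000Vn'$. In Definition 7, the term $j=0$ is at most 1, and every other term is at most $1+3C_0\varepsilon n'$. For large $n$, we also have $V\le N\le19Vn'$. Thus $N$ is polynomial in $n$, and $\rho-1\le O(n^4/N)$. Since $N^{1-\kappa}\ge n^5$, it follows that $\rho\le1+N^{-\kappa}$ for large $n$.

*Step 4: Accuracy between resets.* Hold $x_0$ at zero and use *slow time*, equal to $\varepsilon$ times real time. In $[-2,2]^{n'}$, births minus deaths of species $i$ have rate exactly $\varepsilon VF_i(z)$. Until $z$ leaves this cube, therefore,

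$$z(t)=z(0)+\int_0^tF(z(s))\,ds+M(t).$$

Each $M_i$ is a martingale with jumps of size $1/V$. Its predictable quadratic variation up to slow time 7 is $O(1/(\varepsilon V))=O(n^{-2})$.

A martingale that starts at zero, has jumps at most $\zeta$ in size and has predictable quadratic variation at most $\varsigma^2$ satisfies [26, Lemma 2.1]

$$\mathbb P\big(\sup|M_i|\ge a\big)\le2\exp\Big(-\frac{a^2}{2(a\zeta+\varsigma^2)}\Big).$$

On the cube, the Lipschitz constant of $F$ in the maximum norm is independent of $n$. By Gronwall's inequality, a path started in $Q(\omega)$ therefore stays within $1/20$ of the solution of (11) for a whole turn, except with probability at most $2n'e^{-cn^2}$, for a constant $c>0$. Such a path stays in the cube and ends in $Q(G(\omega))$.

Start in $Q(\omega^0)$ and apply this estimate to $8^n$ successive turns, using the strong Markov property. With probability $1-o(1)$,

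$$|y_1-\omega_1^*|\le3/20\quad\text{at all slow times in }[7\cdot2^n,\ 6\cdot8^n].\tag{12}$$

*Step 5: The stationary distribution.* Consider the stationary network at time 0. The count $x_0$ is an autonomous, reversible immigration-death process, and it is zero with probability $1-o(1)$.

Given this, the slow time since $x_0$ was last positive is exponential with mean $4^n$. It lies in the interval in (12) with probability $1-o(1)$. By reversibility, the last period of positivity lasted at least 10 units of real time with probability at least $e^{-0.01}>0.99$.

Condition on a path of $x_0$ with these properties. At the end of that period, the surviving molecules of species $i$ born during its last 10 time units are Poisson with mean

$$(1-e^{-10})\big(3+V(z_i^0+3)\big).$$

The total birth rate of this species never exceeds $18V$, so its older molecules are stochastically dominated by a Poisson variable of mean $18Ve^{-10}$. By Chebyshev's inequality, $z\in Q(\omega^0)$ at that moment with probability $1-O(n/V)$. Step 4 now gives

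$$\pi\big(|y_1-\omega_1^*|\le3/20\big)\ge0.98$$

for large $n$.

Run the supposed sampler for ten times its expected time bound, and accept if it returns a state with $y_1>1/2$. The answer is correct with probability at least $0.98-0.1-0.1>2/3$. Hence PSPACE $\subseteq$ BPP, and the reverse inclusion is standard. □

## Applications of the algorithm

### Exact coalescence time: First order reaction

Let one species be produced at constant rate $k\ge2$ and degraded at rate 1. With $W=\delta=v=w=1$ and $\alpha=k$, we have $\rho=0$ and $N=k$. The width of the box is initially Poisson($k$), and it falls by one at rate $\Delta$. Hence

$$\mathbb P(T_c\le T)=\exp(-ke^{-T}).$$

The order $\log N$ in Theorem 9 is therefore attained.

### Catalytic synthesis: Transcription and translation

The argument in [5] takes the linear dominating network to be time-reversible, with a multivariate Poisson stationary distribution. This can fail when one species catalyses the birth of another, as in the repressilator studied there.

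For example, let mRNA be made at a constant rate and translated at rate $k_P$ per molecule, with degradation rates $d_M$ and $d_P$. The stationary protein count has variance-to-mean ratio $1+k_P/(d_M+d_P)$ [27], so it is not Poisson.

Lemma 2 uses neither property. Theorem 5 thus also provides a valid sampler for these members of the original class.

### Bimolecular reactions: Open mass-conserving networks

**Corollary 11 (Open networks)** *Consider a network as in Definition 1 in which every species is free, is linearly degraded at a positive rate, and has a positive integer mass. Suppose that every reaction that increases the total mass has bounded propensity. Then Theorem 5 applies.*

**Proof** Use one moiety, with $W_{1j}$ the mass of $S_j$. Take $\beta=0$ and $\delta_1=\min_jd_j/W_{1j}$. □

This includes $A+B\rightleftharpoons C$, oligomerization and mass-conserving autocatalysis, at all rate constants.

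Conserved enzymes are handled through bounded species. In the Michaelis-Menten scheme with constant substrate inflow and degradation of substrate and product, the complex is a bounded species. Its dissociation is a release, and all syntheses have bounded propensity, so (a)–(c) hold.

### Scalability: Sequestration networks

Place monomers $A_1,\dots,A_n$ on the vertices of a graph. Let $A_i$ be produced with a propensity $f_i$ that depends on the monomer counts. For each edge, include the mass-action reaction $A_i+A_j\to C_{ij}$ with rate constant $k_{ij}$. Let all species be degraded at rate 1.

**Corollary 12 (Sequestration of any strength)** *Suppose that the degrees, the functions $f_i$ and the constants $k_{ij}$ are bounded independently of $n$. Suppose also that, for a fixed $\rho_0<1$ and every $j$,*

$$\sum_i\sup_x|f_i(x+e_j)-f_i(x)|\le\rho_0.$$

*Then, with the moieties chosen below, Algorithm 6 has expected work $O(n\log n)$ as $n\to\infty$.*

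**Proof** List the monomers before the complexes. Let moiety $i$ occur once in $A_i$ and once in each $C_{ij}$ with $j>i$. Give all moieties the same small constant rate $\delta$. Only the production reactions are syntheses, and we take $\alpha_i=\sup f_i$ and $\beta=0$. With $v=(1,\dots,1)$ and $\gamma=\delta$, we have $K=1$. The components of $D_0$ are Poisson with bounded means, so $\Lambda=O(n)$.

Let $\Omega$ bound every count by $n^2$. Give the monomers weight $n^3$ and the complexes weight 1. Each binding reaction is of Type II, with charge 1 and sensitivities $O(n^2)$.

In Definition 7, the term of a monomer is at most $(\rho_0+2\delta)/(1-\delta)+O(1/n)$, and the term of a complex is $O(\delta)$. For small $\delta$ and large $n$, the gain is therefore below a constant smaller than 1. Since $N=O(n^4)$, the first choice in (10) gives $T_0=O(\log n)$.

The number of particles alive at some time in $[-T_0,0]$ has mean $O(n\log n)$. It exceeds $n^2$ with probability $o(1)$, so the range condition holds and Theorem 9 applies. □

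The functions $f_i$ need not be monotone, and the binding constants need not be small. If the complexes are not recorded, we may take $W=I$ and unit weights. Then $\rho\le\rho_0$ on all of $\mathbb N^n$, and the bound on the coalescence time is independent of both the graph and the binding constants.

## Discussion

The two obstacles noted in [5] are removed by separate means. Dominating moieties gives a linear branching process even when the chemistry is nonlinear, and this process can be simulated into the past without knowing its stationary distribution. Boxes then take the place of order preservation.

The results have definite limits. Assumptions (a)–(c) do not cover every positive recurrent network; for example, autocatalytic growth restrained only by nonlinear loss violates them. Fast reversible binding is covered by Theorem 5, but it can have a large gain, and Theorem 9 then gives no useful bound. Fast reactions also increase the event rate $\Lambda$, even when they do not affect the gain. As with other forms of CFTP, discarding long runs can bias the sample.

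Theorem 10(ii) is a worst-case statement. Particular switches and oscillators with gain above one may still be sampled quickly, and the algorithm remains exact for them. All costs reported here are proved bounds; we have not carried out numerical experiments.

## Conclusion

DCFTP gives exact stationary samples for networks of arbitrary stoichiometry that satisfy the degradation, release and synthesis conditions (a)–(c). Under the hypotheses of Theorem 9, with fixed decay rates, its expected coalescence time is at most logarithmic in the weighted population size for fixed gain below one, and at most linear at gain one. For simple networks, polynomial cost extends to gain $1+O(\log N/N)$, and no method can extend it to $1+N^{-\kappa}$ with $0<\kappa<1$ unless PSPACE = BPP.

## References

1. Gillespie DT: **A general method for numerically simulating the stochastic time evolution of coupled chemical reactions.** *J Comput Phys* 1976, **22:**403-434.
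2. Propp JG, Wilson DB: **Exact sampling with coupled Markov chains and applications to statistical mechanics.** *Random Struct Algorithms* 1996, **9:**223-252.
3. Kendall WS, Møller J: **Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes.** *Adv Appl Probab* 2000, **32:**844-865.
4. Hemberg M, Barahona M: **Perfect sampling of the Master Equation for gene regulatory networks.** *Biophys J* 2007, **93:**401-410.
5. Hemberg M, Barahona M: **A Dominated Coupling From The Past algorithm for the stochastic simulation of networks of biochemical reactions.** *BMC Syst Biol* 2008, **2:**42.
6. Mueller JN, Corcoran JN: **Coupling from the past for the stochastic simulation of chemical reaction networks.** arXiv:2105.05334, 2021.
7. Kendall WS: **Geometric ergodicity and perfect simulation.** *Electron Commun Probab* 2004, **9:**140-151.
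8. Flegal JM, Herbei R: **Exact sampling for intractable probability distributions via a Bernoulli factory.** *Electron J Stat* 2012, **6:**10-37.
9. Göbel A, Liu J, Manurangsi P, Pappik M: **Perfect sampling from rapidly mixing Markov chains.** arXiv:2410.00882, 2024.
10. Gupta A, Briat C, Khammash M: **A scalable computational framework for establishing long-term behavior of stochastic reaction networks.** *PLoS Comput Biol* 2014, **10:**e1003669.
11. Cappelletti D, Howells A: **Stability and instability conditions for asymptotically linear stochastic reaction networks with bounded nonlinearity.** arXiv:2612.34476, 2026.
12. Huber M: **Perfect sampling using bounding chains.** *Ann Appl Probab* 2004, **14:**734-753.
13. Bušić A, Gaujal B, Vincent JM: **Perfect simulation and non-monotone Markovian systems.** *Proceedings of ValueTools* 2008.
14. Møller J, Rasmussen JG: **Perfect simulation of Hawkes processes.** *Adv Appl Probab* 2005, **37:**629-646.
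15. Chen X, Wang X: **Perfect sampling of multivariate Hawkes process.** arXiv:2007.05940, 2020.
16. Lyons R, Pemantle R, Peres Y: **Conceptual proofs of L log L criteria for mean behavior of branching processes.** *Ann Probab* 1995, **23:**1125-1138.
17. **When is a Hawkes process a Cox process?** arXiv:2612.26908, 2026, Section S6.1.
18. Brémaud P, Massoulié L: **Stability of nonlinear Hawkes processes.** *Ann Probab* 1996, **24:**1563-1588.
19. Masanet T, Moyal P: **Perfect sampling of stochastic matching models with reneging.** *Adv Appl Probab* 2024.
20. Weitz D: **Counting independent sets up to the tree threshold.** *Proceedings of STOC* 2006.
21. Sly A: **Computational transition at the uniqueness threshold.** *Proceedings of FOCS* 2010.
22. Chen X, Chen Z, Yin Y, Zhang X: **Rapid mixing at the uniqueness threshold.** *Proceedings of STOC* 2025.
23. Branicky MS: **Universal computation and other capabilities of hybrid and continuous dynamical systems.** *Theor Comput Sci* 1995, **138:**67-100.
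24. Kurtz TG: **Solutions of ordinary differential equations as limits of pure jump Markov processes.** *J Appl Probab* 1970, **7:**49-58.
25. Braverman M, Schneider J, Rojas C: **Space-bounded Church-Turing thesis and computational tractability of closed systems.** *Phys Rev Lett* 2015, **115:**098701.
26. van de Geer S: **Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes.** *Ann Stat* 1995, **23:**1779-1801.
27. Thattai M, van Oudenaarden A: **Intrinsic noise in gene regulatory networks.** *Proc Natl Acad Sci USA* 2001, **98:**8614-8619.
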